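# Instance-Wise Guarantees for Best-Match Learning at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

*Best-match learning* combines a sparse model with model-free Q-values. It is known to converge to the optimal Q-values of a discounted Markov decision process (MDP) in space linear in the number of state-action pairs. This article strengthens that asymptotic guarantee to a finite-sample guarantee specific to the MDP at hand. We introduce *best-match tree learning*, whose sparse model is a spanning tree of transitions. We prove that its error is bounded by the sensitivity of the optimal Q-values to a Bernstein-sized perturbation of the model. The first-order part of this perturbation has its usual size. The second-order part is inflated by a polynomial in the number of pairs and the *logarithm* of the horizon. No mixing time, span, action gap or smallest transition probability enters. Consequently, on every MDP, the method needs at most such a polynomial factor more samples than a learner with unlimited space. It also attains the minimax leading term up to a constant, with or without discounting, and it converges on undiscounted tasks.

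**Keywords:** reinforcement learning, best-match learning, space complexity, sample complexity, undiscounted tasks

## 1. Introduction

A *reinforcement learning* agent (Sutton and Barto, 1998) must infer the long-term value of its actions from the transitions it observes. In an MDP with $S$ states and $N$ state-action pairs, a *model-based* agent estimates every transition probability, which takes $O(SN)$ space. A *model-free* agent keeps only $O(N)$ numbers. A basic question is how many extra samples this economy costs.

*Best-match learning* (van Seijen et al., 2011) summarizes most samples in model-free Q-values and uses a sparse model to correct them as the value estimates change. The main result of that article (its Theorems 10 and 12) is convergence to the optimal Q-values, even with a single stored successor per pair. It requires a discount factor $\gamma<1$, rewards of finite variance and suitably decaying learning rates. It gives no rate.

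Sharp rates have since been obtained for other space-efficient methods, in terms of the horizon $H=1/(1-\gamma)$. With a full model, $\Theta(H^3\varepsilon^{-2}\log(N/\delta))$ samples per pair are needed in the worst case for accuracy $\varepsilon$ and confidence $1-\delta$ (Azar et al., 2013; Zurek and Chen, 2026a). Variance reduction matches this up to logarithms in nearly linear space, first for small $\varepsilon$ (Sidford et al., 2018; Wainwright, 2019; Jin et al., 2024) and recently for all $\varepsilon$ (Chen et al., 2026). Instance-dependent bounds exist as well. They require a number of samples polynomial in $H$ (Khamaru et al., 2021) or in a condition number of the Bellman equations (Zurek and Chen, 2026b).

However, the horizon can be a very poor measure of difficulty. Suppose that state $i$ leads to a uniformly random state in $\{1,\dots,i+1\}$, and that state $S+1$ is terminal. The model has order $S^2$ entries, all easy to estimate, yet an episode lasts at least $(S-1)!$ steps on average. For undiscounted reachability tasks, delayed Q-learning has guarantees that are exponential in $S$ (Brázdil et al., 2014), and a Q-learning method converges in the absence of end components (Chang and Bansal, 2026). Horizon-free methods such as that of Zhang et al. (2022) store a full model and count episodes rather than transitions.

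In this article, we present *best-match tree learning*. It stores $O(N)$ short floating-point numbers and learns under any behavior policy that keeps visiting all pairs. Our main theorem bounds its error on each MDP by the amount that the optimal Q-values can change under a statistically small change of the model. It follows that restricting a learner to linear space costs at most a factor $\mathrm{poly}(N,\log(H/\varepsilon),\log(1/\delta))$ in samples and a constant factor in accuracy, on every instance. To our knowledge, no earlier method has this property.

Several ingredients are borrowed. Estimating update targets at frozen values is the variance reduction of Sidford et al. (2018) and Wainwright (2019). Our correction step is a potential-reduction method in the tradition of Karmarkar (1984). It uses Vaidya's idea of preconditioning by a spanning tree (see Bern et al., 2006) and moves along tree cuts, as Henzinger et al. (2023) do for Laplacian systems. We also use the entrywise stability of Markov chains (O'Cinneide, 1993; Solan, 2003). Space-efficient interior-point methods are known for exactly specified inputs, but for general linear programs they need quadratic space (Liu et al., 2020) or a bound on the condition number (Liu et al., 2025).

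Section 2 defines the problem and our measure of sensitivity. As a first step, Section 3 shows how to read a smoothed version of the model with one counter per pair. Section 4 introduces the tree model and states the main theorem. Section 5 derives the comparison with unrestricted learners, two minimax rates and a convergence theorem. Sections 6 to 8 contain a discussion, open problems and conclusions. The longer proofs are in the appendices.

## 2. Background

An MDP has a set $\mathcal S$ of $S$ nonterminal states, a terminal state $\bot$ and an action set $\mathcal A$. We write $\mathcal S^+=\mathcal S\cup\{\bot\}$ and $N=S|\mathcal A|$. Taking action $a$ in state $s$ yields mean reward $r(s,a)$ and a successor drawn from a distribution $P_{sa}$ on $\mathcal S^+$. Value functions vanish at $\bot$. For $0<\gamma<1$, the optimal values solve

$$Q^*(s,a)=r(s,a)+\gamma P_{sa}V^*,\qquad V^*(s)=\max_a Q^*(s,a).$$

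We write $\|\cdot\|$ for the maximum norm and $[x]$ for the largest power of two not exceeding $x$. Until Section 5.3, the table $r$ is known and $\|r\|\le1$. For the space bounds, we assume that $1-\gamma$ and each reward fit in one floating-point word.

The behavior policy may depend on the entire history, but must visit every pair infinitely often with probability 1 (w.p.1). We measure time in *rounds*, as in covering-time analyses (Even-Dar and Mansour, 2003). A round ends once every pair has been visited in it, and only the first visit to each pair is used. Given the history at the start of a round, the samples of any one pair in that round and later rounds are independent draws from $P_{sa}$. With a generative model, a round is one sample per pair.

For $f:\mathcal S^+\to\mathbb R$, let $\mathrm{sd}_{sa}(f)$ be its standard deviation under $P_{sa}$. Let $\mathrm{osc}_{sa}(f)$ be its maximum minus its minimum on the support of $P_{sa}$. By Bernstein's inequality, $n$ samples determine $P_{sa}f$ up to roughly $\mathrm{sd}_{sa}(f)/\sqrt n+\mathrm{osc}_{sa}(f)/n$. This suggests the following measure of difficulty.

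**Definition 1** *The neighborhood $\mathcal B(\eta,\tau,\rho)$ consists of the MDPs $(P',r')$ with $|r'-r|\le\rho|r|$ entrywise and*

$$|P'_{sa}f-P_{sa}f|\le\eta\,\mathrm{sd}_{sa}(f)+\tau\,\mathrm{osc}_{sa}(f)\qquad\text{for all }s,a,f.$$

*The sensitivity $\mathcal E(\eta,\tau,\rho)$ is the supremum of $\|Q^*_{P',r'}-Q^*\|$ over this neighborhood.*

An MDP in the neighborhood has no transition that is impossible under $P$. The parameter $\rho$ accounts only for floating-point round-off.

## 3. Scanning a Smoothed Model

A model with one successor per pair suffices to estimate $P_{sa}(s')$ for one fixed $s'$ and all $(s,a)$. By letting $s'$ rotate, the agent can read the whole model without storing it. The difficulty is that successive readings disagree. A rare transition appears in one reading and not in the next, and over a long horizon this can change the values completely. Discarding transitions below a threshold only moves the problem to the threshold. We therefore let rare transitions fade out continuously.

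**Definition 2** *For $0<q\le1$ and $\alpha\ge1$, the smoothed model has weights $w_{sa}(s')=\psi(P_{sa}(s'))$, where*

$$\psi(x)=\begin{cases}x&\text{if }x\ge q\\ q\,(x/q)^\alpha&\text{if }q/2\le x\le q\\ q\,2^{-\alpha}&\text{if }x\le q/2.\end{cases}$$

We write $|w_{sa}|$ for the total weight of a row. Since $|\psi(x)-x|\le q$, we have $1/2\le|w_{sa}|\le2$ whenever $Sq\le1/100$, which we assume throughout.

A *scan* goes through the states $s'\in\mathcal S^+$ in turn. For each, it observes $m$ rounds, computes the frequencies $\hat P_{sa}(s')$, uses the estimates $\hat w_{sa}(s')=\psi(\hat P_{sa}(s'))$ and then discards them. A scan takes $(S+1)m$ rounds and $N$ counters. We call it *$\zeta$-accurate* if $|\hat w-w|\le\zeta w/2$ in every entry.

**Lemma 3** *Let $\zeta\le1$. Each entry of a scan violates $\zeta$-accuracy with probability at most $2\exp(-mq\zeta^2/(C_0\alpha^2))$, where $C_0$ is an absolute constant.*

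**Proof** Let $P$ be the entry in question. If $P<q/4$, the Chernoff bound gives $\hat P\le q/2$ outside an event of the stated probability, and then $\hat w=w$. If $P\ge q/4$, it gives $|\log(\hat P/P)|\le\zeta/(4\alpha)$ outside such an event. Since $\log\psi(x)$ is $\alpha$-Lipschitz in $\log x$, we get $|\log(\hat w/w)|\le\zeta/4$. This leaves room for round-off in evaluating $\psi$. ■

Thus all scans see the same weights up to a small *relative* error, however small the true probabilities are.

## 4. Best-Match Tree Model

In this section we write the best-match equations in residual form, solve them approximately with a spanning tree, and combine the result with model-free averages.

### 4.1 Best-Match Equations in Residual Form

Suppose that $Q^{mf}(s,a)$ is an average of update targets $r(s,a)+\gamma V(s')$, all formed with the same $V$. If the values later change to $V^B$, redoing these updates adds $\gamma P_{sa}(V^B-V)$ in expectation. The fully corrected values therefore satisfy

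$$Q^B(s,a)=Q^{mf}(s,a)+\gamma P_{sa}(V^B-V),\qquad V^B(s)=\max_aQ^B(s,a).$$

In terms of the *cost* $c(s,a)=V(s)-Q^{mf}(s,a)$ and the *correction* $D=V-V^B$, this reads $\min_a\{c(s,a)+\gamma P_{sa}D-D(s)\}=0$. To state the same equations for the smoothed model, define

$$\begin{aligned}\Delta f(s,a)&=\sum_{s'}w_{sa}(s')\big(\gamma f(s')-f(s)\big),\\ \omega_f(s,a)&=\sum_{s'}w_{sa}(s')\big(\gamma|f(s')-f(s)|+(1-\gamma)|f(s)|\big).\end{aligned}$$

Each $\omega_f(s,a)$ is a seminorm in $f$, and $|\Delta f|\le\omega_f$.

Let $J_c$ be the solution of $\min_a(c+\Delta J_c)(s,a)=0$. It is the optimal cost in the MDP with rows $w_{sa}/|w_{sa}|$ and costs $c(s,a)/|w_{sa}|$, and hence the largest $f$ with $c+\Delta f\ge0$. In particular, $J_c$ is monotone and positively homogeneous in $c$, and $J_{c+\Delta h}=J_c-h$. It will suffice to recover a constant fraction of $J_c$.

### 4.2 Tree Updates

When the agent is trapped in a set of states for a long time, the values of those states have to move together. Updates of single states achieve this very slowly. The sparse model serves to identify such sets.

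Suppose that $0<c_-\le c\le c_+$. We maintain a correction $D>0$ and a table $y>0$ of lower bounds on the remaining costs $c+\Delta D$. Put $\lambda=4N$.

**Definition 4** *Consider the undirected multigraph on $\mathcal S^+$ with the following edges:*

1. *for each $(s,a)$ and $s'\ne s$, an edge $\{s,s'\}$ of length $[y(s,a)/(4S\gamma\hat w_{sa}(s'))]$;*
2. *for each $(s,a)$, an edge $\{s,\bot\}$ of length $[y(s,a)/(4(1-\gamma))]$;*
3. *for each $s$, an edge $\{s,\bot\}$ of length $[D(s)/\lambda]$.*

*The tree model is a minimum spanning tree of this graph. For a tree edge $e$ of length $d_e$, the function $h_e$ equals $d_e$ on the states that $e$ separates from $\bot$, and zero elsewhere.*

One scan builds the tree in $O(S)$ additional words: insert each edge as it arrives, and delete a longest edge of any cycle that forms.

We choose among the directions $h_e$ using the potential $\Phi=\sum_{s,a}\log y(s,a)+\lambda\sum_s\log D(s)$. When $D$ moves in direction $f$ and $y$ in direction $\Delta f$, its derivative is

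$$G(f)=\sum_{s,a}\frac{\Delta f(s,a)}{y(s,a)}+\lambda\sum_s\frac{f(s)}{D(s)}.$$

We write $\hat\Delta$ and $\hat G$ for the versions computed from a scan.

Over long horizons, very small differences between values matter. We therefore store a value function as the sorted order of $\mathcal S^+$ together with the gaps between consecutive values. The operation $\mathrm{round}(f)$ replaces each gap by a floating-point number between $1-u$ and $1$ times that gap, where $u$ is the working precision.

Algorithm 1 shows the procedure. With $L_c=\log(16Hc_+/c_-)$, its parameters are

$$\beta=\frac1{128S^2},\qquad\theta=\Big[\frac\beta{40N}\Big],\qquad T=\Big\lfloor\frac{20NSL_c}{\theta\beta}\Big\rfloor+1,\qquad\zeta=\frac1{16T\theta}\le\frac{\beta}{320NS}.\tag{1}$$

**Algorithm 1** Tree Correction

1. $y\leftarrow c/2$; $D(s)\leftarrow c_-/8$ for all $s\in\mathcal S$
2. **repeat** at most $T$ times
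3. &emsp; scan: build the tree model
4. &emsp; scan: compute $\hat G(h_e)$ for all tree edges $e$
5. &emsp; select $e$ maximizing $|\hat G(h_e)|$; **if** $|\hat G(h_e)|<3\beta/4$ **then return** $D$
6. &emsp; $h\leftarrow\theta\,\mathrm{sign}(\hat G(h_e))\,h_e$
7. &emsp; scan: $y\leftarrow y+\hat\Delta h-2\theta\zeta y$
8. &emsp; $D\leftarrow\mathrm{round}(D+h)$

**Lemma 5** *If all scans are $\zeta$-accurate and $100u\le\min\{\zeta/T,\theta\zeta\}$, then Algorithm 1 returns a correction $D>0$ with*

$$D\ge\tfrac3{16}J_c\qquad\text{and}\qquad c+\Delta D\ge\tfrac\zeta2\,\omega_D.$$

The proof is in Appendix B. The number of updates does not depend on the transition probabilities, and it is logarithmic in the horizon.

### 4.3 Best-Match Tree Control

Scans use samples inefficiently, so they should not determine the final accuracy. Algorithm 2 obtains the bulk of each cost from a model-free average of temporal-difference errors. It leaves only the outlying errors to a scan, and it subtracts a margin $\mu$ to keep the values optimistic.

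The inputs are a budget of $n$ rounds and $\varepsilon,\delta,\rho\in(0,1/2]$. Define

$$L=\log\frac{3H}\varepsilon,\qquad\Gamma=N^4S^{13}L^6\log\frac{NL}\delta,\qquad\eta=\sqrt{\frac{\log(N/\delta)}n}.\tag{2}$$

There are $K=\lceil8L\rceil$ phases. Algorithm 1 is run with $c_-=[\varepsilon/(4HK)]$, $c_+=10H$ and $u=\rho/n^2$. The remaining parameters are

$$q=\Big[\frac{C_2\Gamma}{Sn}\Big],\qquad q_1=2^{10}S^2q,\qquad\alpha=\Big\lceil\log_2\frac{8H^2}\varepsilon\Big\rceil,\qquad m=\Big\lfloor\frac n{2K(3T+2)(S+1)}\Big\rfloor.$$

In phase $k=K+1-i$, we use $n_k=\lfloor n/(8i^2)\rfloor$ and $\eta_k=C_1i^2\eta$. Here $C_1$ and then $C_2$ are chosen as sufficiently large absolute constants. Maxima over empty sets are zero.

**Algorithm 2** Best-Match Tree Control

1. $V(s)\leftarrow[2H]$ for all $s\in\mathcal S$
2. **for** $k=1,\dots,K$ **do**
3. &emsp; **for** all $(s,a)$ in parallel, with $Z(s')=r(s,a)+\gamma V(s')-V(s)$, **do**
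4. &emsp;&emsp; scan: $R\leftarrow\max_{\hat w(s')\ge q_1}|Z(s')|$; $\ \sigma^2\leftarrow\sum_{\hat w(s')\ge q_1}\hat w(s')Z(s')^2$
5. &emsp;&emsp; scan: $t\leftarrow\sum_{|Z(s')|>R}\hat w(s')Z(s')$; $\ t^+\leftarrow\sum_{|Z(s')|>R}\hat w(s')|Z(s')|$
6. &emsp;&emsp; $\bar Z\leftarrow$ average of $Z(s')\mathbf 1\{|Z(s')|\le R\}$ over $n_k$ rounds
7. &emsp;&emsp; $\mu\leftarrow2\eta_k\sigma+6SqR+2\zeta t^+$
8. &emsp;&emsp; $c(s,a)\leftarrow\max\{c_-,\,-\bar Z-t-\mu\}$
9. &emsp; compute $D$ with Algorithm 1; $V\leftarrow\mathrm{round}(V-D)$
10. **return** $Q(s,a)\leftarrow$ average of $r(s,a)+\gamma V(s')$ over $\lfloor n/4\rfloor$ rounds

The following theorem is our main result.

**Theorem 6** *There is an absolute constant $C$ such that the following holds for every finite MDP with $0<\gamma<1$ and every $n\ge C\Gamma$. Algorithm 2 uses at most $n$ rounds and $O(N)$ words of $O(\log(n/\rho))$ bits. With probability at least $1-\delta$,*

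$$\|Q-Q^*\|\le C\max_{1\le x\le L^2}\frac1x\,\mathcal E\Big(Cx\sqrt{\frac{\log(N/\delta)}n},\ \frac{C\Gamma}n,\ \rho\Big)+C\varepsilon.$$

The proof is in Appendix C. The maximum over $x$ reflects the smaller samples of the early phases. It disappears whenever $\mathcal E$ is bounded by a linear function of its arguments. The tolerance $\varepsilon$ enters $\Gamma$ only through its logarithm.

## 5. Sample Complexity and Convergence

This section draws consequences from Theorem 6. All statements are proven in Appendix D, and $C'$ denotes a sufficiently large absolute constant.

### 5.1 Comparison with Unrestricted Learners

We use a two-point benchmark of the kind studied by Cai and Low (2015) and Khamaru et al. (2021). Call $P'$ an *alternative* to $P$ if it has no transition that is impossible under $P$. Let $n^*(\varepsilon)$ be the least $n\ge1$ with the following property: for every alternative $P'$, some estimator using $n$ independent samples per pair finds the optimal Q-values to within $\varepsilon$, with probability at least $2/3$, under both $P$ and $P'$.

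This estimator has unlimited space and knows the two candidates in advance. Hence $n^*(\varepsilon)$ is a lower bound for any learner that must be reliable at $P$ and its alternatives.

**Theorem 7** *On every MDP with $0<\gamma<1$, Algorithm 2 with $\rho=\varepsilon/H$ and $n\ge C'N\Gamma\,n^*(\varepsilon)$ has error at most $C'\varepsilon$ with probability at least $1-\delta$. If all rewards have the same sign, one may take $\rho=1/n$ instead, and the error is at most $C'(\varepsilon+\|Q^*\|/n)$.*

### 5.2 Minimax Rates

The factor $\Gamma$ does not affect the leading term of the error.

**Theorem 8** *With $\rho=1/n$, each of the following holds for Algorithm 2 with probability at least $1-\delta$.*

1. *If $\gamma<1$, the error is at most $C'\varepsilon$ provided that*
$$n\ge C'\Big(\frac{H^3\log(N/\delta)}{\varepsilon^2}+\frac{\Gamma H^2}\varepsilon\Big).$$
2. *Suppose that $\gamma\le1$, $r\ge0$, $Q^*$ is finite, and every positive transition probability is at least $p$. The error is at most $C'\varepsilon(1+\|Q^*\|)$ provided that*
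$$n\ge C'\Big(\frac{S^2\log(N/\delta)}{p\,\varepsilon^2}+\frac{S\Gamma}{p\,\varepsilon}\Big).$$
*For $\gamma=1$, the algorithm is run with discount factor $1-[\varepsilon p^{2S}/S^2]$, so that $L=O(S\log(2/p)+\log(1/\varepsilon))$.*

The first leading term is the optimal one for a full model, including its logarithm. The next theorem shows that the second is also optimal up to a constant, for fixed $\delta$ and sufficiently many actions.

**Theorem 9** *Let $S$ be even, $|\mathcal A|\ge64S^2$, $p\le1/4$ and $\varepsilon\le1/18$. Consider the MDPs with $\gamma=1$, $r\ge0$, $\|Q^*\|\le1$ and all positive transition probabilities at least $p$. If an estimator with $n$ independent samples per pair has error at most $\varepsilon$ with probability at least $2/3$ on each of them, then $n\ge S^2\log N/(6000\,p\,\varepsilon^2)$.*

### 5.3 Convergence

The two control classes of van Seijen et al. (2011) need not converge when $\gamma=1$. Take one state with zero rewards and two actions, one of which terminates while the other stays. If all Q-values start at 1, every update target of the staying action is at least 1. Its value therefore never approaches $Q^*=0$.

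To obtain an on-line method that needs no prior knowledge, we run Algorithm 2 in stages of $n=2,4,8,\dots$ rounds with $\varepsilon=\delta=\rho=1/n$. The reward table of a stage is the average of the rewards from all earlier rounds. If necessary it is scaled into $[-1,1]$, and the output is scaled back. The discount factor of a stage is $\gamma$ if $\gamma<1$, and $1-2^{-\lceil n^{1/24}\rceil}$ if $\gamma=1$. Stages with $n<C\Gamma$ only collect rewards. The current Q-values are the most recent output.

Let $\bar r(s,a)$ denote the mean absolute reward.

**Theorem 10** *On-line best-match tree learning stores $O(N)$ numbers, and its Q-values converge to $Q^*$ w.p.1, under the following conditions:*

1. *$\mathcal S$ and $\mathcal A$ are finite.*
2. *Every pair is visited infinitely often w.p.1.*
3. *$\bar r$ is finite.*
4. *Either $0<\gamma<1$, or $\gamma=1$ and for some $x_0>0$ the optimal discounted values for the rewards $r$ and $r+x_0\bar r$ stay bounded as the discount factor tends to 1. In the latter case, $Q^*$ is the limit of the discounted optimal Q-values.*

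Apart from the trivial case $\gamma=0$, these conditions follow from those of the earlier theorems. Condition 4 also covers the three classical undiscounted settings: nonnegative rewards with finite values, nonpositive rewards with finite values, and stochastic shortest paths (Bertsekas and Tsitsiklis, 1991). In each of them, $Q^*$ is the usual optimal total reward.

## 6. Discussion

Algorithm 2 keeps the principle of best-match learning, in which a sparse model corrects model-free values, but it is not a member of the two earlier classes. Its components have separate roles. The model-free averages determine the first-order error. The tree carries their information across the horizon in a number of steps logarithmic in $H$. Smoothing removes any dependence on the smallest transition probability, so that a rare transition is expensive only if the optimal values are sensitive to it.

The results are theoretical, and the polynomial $\Gamma$ is far too large for practical use. For moderate horizons, the lower-order terms of Jin et al. (2024) and Chen et al. (2026) are much smaller. Where its sample-size condition holds, the instance-wise bound of Khamaru et al. (2021) loses only logarithmic factors. The gain of Theorem 7 is that it holds on every MDP, with an overhead that is polylogarithmic in the horizon and the accuracy.

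## 7. Future Work

The main open question is the true size of the overhead in Theorem 7. We have no lower bound showing that it must grow polynomially with $S$. Like the theorems they strengthen, our results concern Q-values and leave exploration to the behavior policy. Extending them to policies requires a separate argument, because acting greedily can amplify an error by a factor of $H$.

## 8. Conclusion

This article showed that best-match learning with a tree model admits an instance-wise finite-sample guarantee in linear space. The guarantee is within a polynomial factor of what any learner can achieve, has minimax-optimal leading terms, and depends on the horizon only through its logarithm and the sensitivity of the MDP itself.

## Appendix A. Preliminaries

### A.1 Arithmetic

Rounding multiplies every difference $f(s')-f(s)$, and in particular every value $f(s)$, by a factor in $[1-u,1]$. Hence $\tilde f=\mathrm{round}(f)$ satisfies

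$$|\Delta\tilde f-\Delta f|\le u\,\omega_f,\qquad(1-u)\,\omega_f\le\omega_{\tilde f}\le\omega_f.\tag{3}$$

Words have $b=O(\log(n/\rho))$ bits of mantissa and exponent. A sum of $j$ such numbers can be evaluated in $O(j)$ words, with exact sign and relative error $O(2^{-b})$. To do so, add the terms in order of decreasing magnitude, and stop once the partial sum exceeds $j2^{b+1}$ times the next term in magnitude. Until then, the partial sum is exactly representable in $O(b+\log j)$ bits. The same applies to sums of products of a bounded number of words.

The entries and gaps of $V$, $D$, $V-D$ and $D+h$, and the values $Z(s')$, are such sums with $O(S)$ terms. They can therefore be recomputed on demand and compared exactly. We store $R$ as the state that attains it.

Every other quantity is obtained from sums of $O(n)$ terms, each known to relative error $O(2^{-b})$. For a suitable $b$, the round-off in such a sum is at most $u$ times the sum of the absolute values of its terms.

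When the scans are accurate, the proofs below show that $y$ and $D$ are $O(H^2)$ and shrink by at most half per update. A new nonzero gap is at least the smallest last mantissa bit among the terms that produce it. The exponents of the stored gaps and of $y$ are therefore $O(b(T+K)+L)$, and all exponents fit in a word.

If a number overflows, $y$ ceases to be positive, or Algorithm 1 fails to return, then Algorithm 2 stops and returns zero. Thus the space bound holds on every run.

### A.2 Relative Perturbations

Put $\kappa=1/(8S)$. Give each pair $(s,a)$ the *rate* $\gamma w_{sa}(s')$ toward $s'$, and the additional rate $(1-\gamma)|w_{sa}|$ toward $\bot$. Then $\Delta f$ and $\omega_f$ are the rate-weighted sums of $f(s')-f(s)$ and $|f(s')-f(s)|$. In particular, $\Delta f\pm\xi\omega_f$ is the maximum or minimum of $\Delta'f$ over the operators $\Delta'$ whose rates are within a factor $1\pm\xi$ of the original ones.

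We use equations of the form

$$\mathrm{opt}\,(x+\Delta'f)(s,a)=0\qquad\text{for all }s.\tag{4}$$

Here opt is a maximum or a minimum over the actions and over a compact family of constants $x$ and rates within a factor $1\pm\kappa$. Such an equation has a solution. Indeed, every affine piece of the map $f\mapsto f+\frac14\mathrm{opt}(x+\Delta'f)$ has nonnegative coefficients summing to at most $1-(1-\gamma)/16$, so the map is a contraction.

For a deterministic policy $\pi$, a superscript $\pi$ denotes restriction to the pairs $(s,\pi(s))$. The matrix $M^\pi=(-\Delta^\pi)^{-1}$ is nonnegative, with row sums at most $2H$. Also $J_c=\min_\pi M^\pi c^\pi$, and one policy attains the minimum at all states.

**Lemma 11** *If $0\le\xi\le\kappa$ and $x+\Delta^\pi f+\xi\omega^\pi_f\ge0$, then $f\le M^\pi(x+4S\xi|x|)$. The same holds with $P$ in place of $w$.*

**Proof** Choose $\Delta'$ with $\Delta'f=\Delta^\pi f+\xi\omega^\pi_f$ as above, and let $M'=(-\Delta')^{-1}\ge0$. Then $f\le M'x$.

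By the all-minors matrix-tree theorem (Chaiken, 1982), each entry of $M^\pi$ is a ratio of homogeneous polynomials in the rates, with nonnegative coefficients and degrees $S-1$ and $S$. Corresponding entries of $M'$ and $M^\pi$ therefore differ by a factor of at most $((1+\xi)/(1-\xi))^S\le1+4S\xi$. Hence $|M'-M^\pi|\le4S\xi M^\pi$ entrywise. ■

## Appendix B. Proof of Lemma 5

We first show that the tree always contains a useful direction.

**Lemma 12** *If the tree is built from a $\zeta$-accurate scan, then $\omega_{h_e}\le y$ and $h_e\le D/\lambda$ for every tree edge. If also $|G(h_e)|<\beta$ for every tree edge, then $J_y\le D$.*

**Proof** An edge $e$ of a minimum spanning tree is a shortest edge across the cut that it defines. Comparing $e$ with the edges of the first kind, and using $w\le2\hat w$, shows that each of the $S$ successors $s'\ne s$ has

$$\gamma w_{sa}(s')\,|h_e(s')-h_e(s)|\le y(s,a)/(2S).$$

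The edges of the second kind give $(1-\gamma)|w_{sa}|h_e(s)\le y(s,a)/2$. Together these yield $\omega_{h_e}\le y$. The edges of the third kind give $h_e\le D/\lambda$.

For the second claim, use (4) to choose $g$ with $\min_a(y+\Delta g-\kappa\omega_g)=0$. Lemma 11, applied to $-g$ and a minimizing policy, gives $g\ge J_y/2\ge0$. Put

$$X=\sum_{s,a}\frac{\omega_g(s,a)}{y(s,a)},\qquad Y=\lambda\sum_s\frac{g(s)}{D(s)}.$$

Suppose that $J_y(s)>D(s)$ for some $s$. Then $Y\ge\lambda/2=2N$. Since $\Delta g\ge-y+\kappa\omega_g$,

$$G(g)\ge-N+\kappa X+Y\ge\kappa X+Y/2.$$

Root the tree at $\bot$, and let $g_e$ be the value of $g$ at the child end of $e$ minus its value at the parent end. Then $g=\sum_e(g_e/d_e)h_e$. For an edge of the first two kinds, $|g_e|/d_e$ is at most $16S$ times the corresponding summand of $X$. For an edge of the third kind, it is at most twice the corresponding summand of $Y$. Distinct edges correspond to distinct summands. Therefore

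$$\kappa X+Y/2\le G(g)\le(16SX+2Y)\max_e|G(h_e)|.$$

This forces $\max_e|G(h_e)|\ge\kappa/(16S)=\beta$, a contradiction. ■

**Proof of Lemma 5** By Lemma 12, the error in $\hat G(h_e)$, including round-off, is at most $N\zeta/2+3Nu\le\beta/4$. So if the algorithm returns, then $J_y\le D$. Otherwise it takes a step with

$$G(h)\ge\theta\beta/2,\qquad\omega_h\le\theta y,\qquad|h|\le\theta D/\lambda.$$

Denote the updated variables by $y'$ and $D'$. In line 7, the scan error and the round-off are each at most $\theta\zeta y/2$, so

$$y+\Delta h-3\theta\zeta y\le y'\le y+\Delta h-\theta\zeta y.\tag{5}$$

In particular, $y'\ge y/2$ and $D'\ge D/2$.

*Feasibility.* We claim that after $i\le T$ updates,

$$c+\Delta D\ge y+(\zeta-iu)\,\omega_D.\tag{6}$$

Initially $\omega_D\le c_-/4$, so $c+\Delta D\ge c/2+\omega_D$. Suppose that (6) holds, and write $\nu=\zeta-iu$ and $f=D+h$. By (5) and $\nu\omega_h\le\theta\zeta y$,

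$$c+\Delta f\ge y+\Delta h+\nu\omega_f-\nu\omega_h\ge y'+\nu\omega_f.$$

By (3), rounding reduces the coefficient $\nu$ by at most $u$. This proves (6). Since $Tu\le\zeta/2$, it also proves the second inequality of the lemma.

*Termination.* Equation 6 implies $D\le J_c\le2Hc_+$ and $y\le c+\Delta D\le5Hc_+$. Thus $\Phi$ never exceeds its initial value by more than $(N+\lambda S)L_c\le5NSL_c$.

On the other hand, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Using (5) and $D'\ge(1-u)(D+h)$, each update increases $\Phi$ by at least

$$G(h)-3N\theta\zeta-5N\theta^2-2\lambda Su\ge\theta\beta\Big(\frac12-\frac1{16}-\frac18-\frac1{16}\Big)=\frac{\theta\beta}4.$$

By (1), $T$ updates are impossible, so the algorithm returns.

*Progress.* Since $y+\Delta h\ge3y/4$, Equation 5 gives $y'\ge(1-4\theta\zeta)(y+\Delta h)$, where $4\theta\zeta=1/(4T)\ge u$. Using $J_{y+\Delta h}=J_y-h$, we obtain

$$D'+J_{y'}\ge\Big(1-\frac1{4T}\Big)(D+J_y).$$

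On return, therefore, $2D\ge D+J_y\ge\frac34J_{c/2}=\frac38J_c$. ■

## Appendix C. Proof of Theorem 6

### C.1 The Good Event

We have $K,\alpha,L_c=O(L)$, $T=O(N^2S^5L)$ and $1/\zeta=O(NS^3L)$. Choosing $C_1$, $C_2$ and $C$ sufficiently large, in that order, ensures that

$$Sq\le\frac1{100},\qquad\eta_k^2\le\frac q{2^{10}S},\qquad100u\le\min\Big\{q,\frac\zeta T,\frac\zeta K,\theta\zeta,\frac\rho{SK}\Big\}.\tag{7}$$

There are at most $K(3T+2)$ scans, which use at most $n/2$ rounds. Lines 6 and 10 each use at most $n/4$ rounds in total. The algorithm stores a constant number of words per pair, two value functions and a tree. Together with Section A.1, this proves the resource bounds.

By the choice of $\Gamma$, the quantity $mq\zeta^2/\alpha^2$ is at least an absolute positive constant times $C_2\log(NL/\delta)$. The total number of scanned entries is polynomial in $N$ and $L$. By Lemma 3, all scans are $\zeta$-accurate with probability at least $1-\delta/4$.

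Let $z$ be the function averaged in line 6. It is fixed before the averaging starts. In phase $k=K+1-i$, Bernstein's inequality shows that its empirical mean deviates from $P_{sa}z$ by at most

$$\eta_k(P_{sa}z^2)^{1/2}+\eta_k^2\max_{s':P_{sa}(s')>0}|z(s')|,\tag{8}$$

except with probability $\delta/(4Ni^2)$. The bound with $k=K$ also applies to $z=V^*-P_{sa}V^*$ on the samples of line 10. All these events hold together with probability at least $1-\delta$, and we assume them from now on.

### C.2 Accuracy of the Costs

For a pair $(s,a)$, whose subscripts we omit, let

$$Z_V(s')=r(s,a)+\gamma V(s')-V(s),\qquad\ell_V=-\langle w,Z_V\rangle=-|w|r-\Delta V.$$

Let $F=\{s':w(s')\ge q_1/2\}$. On this set $w=P$. Define the seminorm

$$\|z\|_k=6\eta_k\Big(\sum_FPz^2\Big)^{1/2}+12Sq\max_F|z|+8\zeta\sum_{w\le2q_1}w|z|.$$

Every weight in $F$ is at least $q_1/2$. Hence, by (1) and (7),

$$\|z\|_k\le\Big(6\eta_k\sqrt{2/q_1}+\frac{24Sq}{q_1}+8\zeta\Big)\sum w|z|\le\kappa\sum w|z|.\tag{9}$$

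Since $32\zeta Sq_1\le q$, we also have

$$\|z\|_k\le6\eta_k(Pz^2)^{1/2}+13Sq\|z\|.\tag{10}$$

**Lemma 13** *In phase $k$, the costs satisfy $\ell_V-\|Z_V\|_k\le c\le\max\{c_-,\ell_V\}$.*

**Proof** Write $Z=Z_V$. A successor with $\hat w\ge q_1$ in line 4 belongs to $F$. Every other successor has $w\le2q_1$ and $P\le2q_1$, and this includes every successor with $|Z|>R$. Hence

$$R\le\max_F|Z|,\qquad\sigma^2\le2\sum_FPZ^2,\qquad t^+\le2\sum_{w\le2q_1}w|Z|.$$

It follows that $2\mu\le\|Z\|_k$.

There are three statistical contributions to the difference between $\bar Z+t$ and $\langle w,Z\rangle$.

- Since $\sum_{|Z|\le R}PZ^2\le2\sigma^2+4Sq_1R^2$, Equations 7 and 8 bound the sampling error of $\bar Z$ by $\sqrt2\eta_k\sigma+3SqR$.
- Replacing $P$ by $w$ on $\{|Z|\le R\}$ changes the sum by at most $2SqR$.
- The scan error in $t$ is at most $\zeta t^+$.

Their sum is at most $5\mu/6$. The round-off is at most $u(R+t^++\mu)\le\mu/6$. So the computed value of $-\bar Z-t-\mu$ lies in $[\ell_V-2\mu,\ell_V]$. ■

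Call a vector $v$ *admissible* for a pair in phase $k$ if $|\langle v,z\rangle|\le\|z\|_k$ for all $z$. By duality, $\|z\|_k$ is the maximum of $\langle v,z\rangle$ over admissible $v$. By (9), admissible vectors satisfy $|v(s')|\le\kappa w(s')$. Put $\mathcal E_k=\mathcal E(12\eta_k,30Sq,\rho)$, and note that $\mathcal E_K\le\mathcal E_k$.

**Lemma 14** *Let each $v_{sa}$ be admissible in phase $k$, and let $|r'-r|\le\rho|r|$. The MDP with rewards $r'$ and rows proportional to $w_{sa}+v_{sa}$ has optimal values within $\mathcal E_k+\varepsilon$ of $V^*$.*

**Proof** Let $w'$ be $w+v$ restricted to the support of $P$. For $z$ vanishing outside that support, Equation 10 and $|w(s')-P(s')|\le q$ give

$$|\langle w'-P,z\rangle|\le6\eta_k(Pz^2)^{1/2}+15Sq\|z\|.$$

Taking $z=1$ on the support shows that the total weight $|w'|$ is at least $1/2$. Taking $z=f-Pf$ on the support then shows that the rows $w'/|w'|$, with rewards $r'$, form an MDP in $\mathcal B(12\eta_k,30Sq,\rho)$.

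The weight removed by the restriction is at most $2(S+1)q2^{-\alpha}\le2^{-\alpha}$. Restoring it changes each normalized row by at most $4\cdot2^{-\alpha}$ in $\ell_1$ norm. The optimal values therefore change by at most $6H^22^{-\alpha}\le\varepsilon$. ■

### C.3 Lower Bound on the Values

Let $V_k$ be the value function after phase $k$. We prove by induction that

$$\ell_{V_k}+2ku\,\omega_{V_k}+kc_-\ge0,\qquad\|V_k\|\le2H,\qquad V_k\ge V^*-\mathcal E_K-2\varepsilon.\tag{11}$$

For $k=0$ this holds because $V_0$ is a constant between $H$ and $2H$.

Suppose that it holds for $V=V_{k-1}$, and put $\nu=2(k-1)u\le\zeta/2$. Lemma 13 gives $c_-\le c\le10H$, so Lemma 5 applies. For $f=V-D$,

$$\ell_f+\nu\omega_f\ge\ell_V+\nu\omega_V+\Delta D-\nu\omega_D\ge\ell_V+\nu\omega_V-c\ge-kc_-.$$

The last step uses $c\le\max\{c_-,\ell_V\}$ and the induction hypothesis. Since $(\nu+2u)(1-u)\ge\nu+u$, Equation 3 yields the first part of (11).

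Let $\tilde V$ be the optimal value function, and $\pi$ an optimal policy, for the rows $w/|w|$ and the rewards $r-\rho|r|$. Apply Lemma 11 to $-V_k$, with $x=(kc_--|w|r)^\pi$ and $\xi=2ku$. Since $4S\xi\le\rho$, it gives

$$V_k\ge\tilde V-4HKc_-\ge\tilde V-\varepsilon.$$

Lemma 14 with $v=0$ now proves the third part of (11). The same display gives $V_k\ge-2H$. Finally, $V_k\le2H$ because $D>0$ and rounding moves values toward zero.

### C.4 Upper Bound on the Values

By (4), there is a function $W$ with

$$\max_a\ \max_{v\text{ admissible}}\ \langle w_{sa}+v,Z_W\rangle=0\qquad\text{for all }s.$$

Fix a maximizing $v$ for each pair. Normalizing the rows preserves this equation, so $W$ is the optimal value function of an MDP covered by Lemma 14. Thus $W\le V^*+\mathcal E_k+\varepsilon$. The equation also shows that $\ell_W\ge\|Z_W\|_k$ for every pair.

Let $V=V_{k-1}$ and $E=V-W$. Then $\ell_V=\ell_W-\Delta E$, and (9) gives $\|Z_V-Z_W\|_k\le\kappa\omega_E$. By Lemma 13,

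$$c\ge\ell_V-\|Z_V\|_k\ge-\Delta E-\kappa\omega_E.$$

Lemma 11, applied with a policy attaining $J_c$, yields $E\le\frac32J_c$. By Lemma 5, $E\le8D$. Hence

$$V_{k-1}-D\le\tfrac78V_{k-1}+\tfrac18W.$$

Scaling the rewards by $1+\rho$ shows that $\rho\|Q^*\|\le\mathcal E_K$. Rounding raises only negative values. By (11), it raises them by at most $2u(\|V^*\|+\mathcal E_K+2\varepsilon)\le2\mathcal E_K+\varepsilon$. The overestimate $e_k=\|\max\{V_k-V^*,0\}\|$ therefore satisfies

$$e_k\le\tfrac78e_{k-1}+3\mathcal E_k+2\varepsilon,\qquad e_0\le3H.$$

Since $(7/8)^K3H\le\varepsilon$, this recursion and (11) give

$$\|V_K-V^*\|\le3\sum_{i=1}^K(7/8)^{i-1}\,\mathcal E(12C_1i^2\eta,30Sq,\rho)+17\varepsilon.\tag{12}$$

Because $K\le9L$, the number $x=\max\{1,i^2/81\}$ lies in $[1,L^2]$. For large $C$, the $i$-th sensitivity in (12) is therefore at most $i^2$ times the maximum in Theorem 6. The series $\sum_ii^2(7/8)^{i-1}$ converges, so $V_K$ satisfies the claimed bound.

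### C.5 The Final Q-Values

Fix a pair. Let $z=V^*-P_{sa}V^*$, let $\varsigma=\mathrm{sd}_{sa}(V^*)$, and let $z_{\max}$ be the maximum of $|z|$ on the support. We claim that

$$\gamma\max\{\eta_K\varsigma,\ \eta_K^2z_{\max}\}\le\mathcal E_K.$$

This is trivial if $\varsigma=0$. If $0<\eta_Kz_{\max}\le\varsigma$, replace the row by $P_{sa}(s')(1+\eta_Kz(s')/\varsigma)$. Otherwise, mix it with weight $\eta_K^2$ with a point mass at a state attaining $z_{\max}$. In both cases the new MDP lies in $\mathcal B(\eta_K,\eta_K^2,0)$, and $P_{sa}V^*$ moves by $\max\{\eta_K\varsigma,\eta_K^2z_{\max}\}$.

Value iteration in the new MDP, started at $Q^*$, is monotone. So $Q^*(s,a)$ moves by at least $\gamma$ times this amount, which proves the claim.

By (8), the error of line 10 before round-off is at most $\|V_K-V^*\|+2\mathcal E_K$. The round-off is at most $u(3\|Q^*\|+\|V_K-V^*\|)$, and $3u\|Q^*\|\le\mathcal E_K$. Together with (12), this proves the theorem. ■

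## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 7

Let $\eta'=CL^2\eta$ and $\tau=C\Gamma/n$, and take $(P',r')\in\mathcal B(\eta',\tau,\rho)$. For one row, let $f=(P'-P)/(P'+P)$ on the support and $\chi=\sum(P'-P)^2/(P'+P)$. Since $|f|\le1$ and $Pf^2\le\chi$, Definition 1 gives $\chi\le\eta'\sqrt\chi+2\tau$. Therefore

$$\sum\big(\sqrt{P'}-\sqrt P\big)^2\le\chi\le\eta'^2+4\tau=O(\Gamma/n).$$

Squared Hellinger distance is subadditive over independent samples. With $n^*=n^*(\varepsilon)$ samples per pair, the total variation distance between the data under $P$ and under $P'$ is thus $O(\sqrt{Nn^*\Gamma/n})$. This is below $1/3$ for large $C'$.

The two success events in the definition of $n^*$ must then intersect, so $\|Q^*_{P',r}-Q^*\|\le2\varepsilon$. Changing $r$ to $r'$ adds at most $\rho H$ in general. It adds at most $\rho(\|Q^*\|+2\varepsilon)$ when the rewards have one sign. Theorem 6 completes the proof. ■

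### D.2 Proof of Theorem 8

For the first part, we use the total-variance argument of Azar et al. (2013). Let $(P',r)\in\mathcal B(\eta,\tau,0)$, with arbitrary radii. Let $Q'$ and $V'$ be the values of a deterministic policy $\pi$ in this MDP. Let $P^\pi$ be the transition matrix on pairs under $P$ and $\pi$, and put $M=(I-\gamma P^\pi)^{-1}$. Then

$$Q'=r+g+\gamma P^\pi Q',\qquad|g|\le\eta\varsigma+2\tau H,\qquad\varsigma=\gamma\,\mathrm{sd}(V').$$

Expanding the variance gives $\varsigma^2\le\gamma P^\pi(Q'^2)-Q'^2+2Q'(r+g)$. With $e=\|M|g|\|$, it follows that $M\varsigma^2\le2H(H+e)$. By Cauchy–Schwarz,

$$e\le\eta\sqrt{2H}\,(H+e)+2\tau H^2.$$

If $\eta\sqrt{2H}\le1/2$, this gives $\|Q'-Q^\pi\|\le e\le3\eta H^{3/2}+4\tau H^2$. Otherwise $\|Q'-Q^\pi\|\le2H\le6\eta H^{3/2}$. Maximizing over policies and allowing the rewards to change, we obtain

$$\mathcal E(\eta,\tau,\rho)\le6\eta H^{3/2}+4\tau H^2+\rho H.$$

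The first part now follows from Theorem 6.

For the second part, write $V^*[\tilde r]$ for the optimal discounted values under $P$ with reward table $\tilde r$.

**Lemma 15** *Suppose that all positive transition probabilities are at least $p$, that $\rho\le1/2$, and that $\xi=\eta/\sqrt p+\tau/p\le\kappa$. Put $x=\rho+6S\xi$. Every $(P',r')\in\mathcal B(\eta,\tau,\rho)$ satisfies $|P'-P|\le\xi P$ entrywise and*

$$V^*[r-x|r|]\le V^*_{P',r'}\le V^*[r+x|r|].$$

**Proof** The first claim follows by taking $f$ in Definition 1 to be an indicator. Define $\Delta$ and $\omega$ from $P$. The value $V'$ of a policy $\pi$ under $(P',r')$ then satisfies $|r'^\pi+\Delta^\pi V'|\le\xi\omega^\pi_{V'}$. Apply Lemma 11 to $V'$ and to $-V'$, and maximize over $\pi$. ■

For $r\ge0$, the lemma gives $\mathcal E(\eta,\tau,\rho)=O(\rho+S\xi)\|Q^*\|$. The assumed bound on $n$ ensures $\xi\le\kappa$ for all radii that occur in Theorem 6. This proves the second part for $\gamma<1$.

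Now let $\gamma=1$. Some deterministic policy $\pi$ is optimal along a sequence of discount factors tending to 1. By monotone convergence, it is optimal without discounting. Its recurrent states have zero reward, since its value is finite.

From any state, $\pi$ reaches a recurrent state or $\bot$ within $S$ steps with probability at least $p^S$. The expected time to do so is thus at most $\Theta=Sp^{-S}$, and $\|V^*\|\le\Theta$. Let $P_\pi$ be the transition matrix on states. For a discount factor $\gamma'<1$,

$$0\le V^*-V^*_{\gamma'}\le(1-\gamma')(I-\gamma'P_\pi)^{-1}P_\pi V^*\le(1-\gamma')\Theta^2.$$

With the stated $\gamma'$, we get $0\le Q^*-Q^*_{\gamma'}\le2\varepsilon$, and the discounted case applies. ■

### D.3 Proof of Theorem 9

Take states $1,\dots,S$ and identify $0$ with $\bot$. State $S$ gives reward 1 and terminates. All other rewards are zero. In the base MDP, every action at a state $i<S$ moves up with probability $p$, moves down with probability $p$, and otherwise stays. Thus $V^*(S/2)=1/2$.

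In the alternative, one action is chosen uniformly and independently at each state $i<S$. Its upward probability is raised to $p(1+\xi)$, at the expense of staying, where $\xi=36\varepsilon/S\le1$. The gambler's ruin formula gives

$$V^*(S/2)\ge\frac1{1+(1+\xi)^{-S/2}}\ge\frac{1+18\varepsilon}{2+18\varepsilon}\ge\frac12+3\varepsilon.$$

An accurate estimator distinguishes the base MDP from this mixture, so their data distributions are at total variation distance at least $1/3$.

One sample from a modified row has $\chi^2$-divergence at most $\frac32p\xi^2$ from the base row. The divergence of the whole mixture therefore satisfies

$$1+\chi^2\le\Big(1+\frac{\exp(\frac32np\xi^2)}{|\mathcal A|}\Big)^S.$$

If $\exp(\frac32np\xi^2)\le|\mathcal A|/(8S)$, then $\chi^2\le e^{1/8}-1$, and the total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$. Hence $\frac32np\xi^2>\log(|\mathcal A|/(8S))\ge\frac13\log N$. Substituting $\xi$ proves the theorem. ■

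### D.4 Proof of Theorem 10

Let $\hat r_n$ and $\gamma_n$ be the reward table and discount factor of the stage of length $n$. By the strong law of large numbers, $|\hat r_n-r|\le o(1)\,\bar r$ w.p.1. This includes pairs with $\bar r=0$, whose rewards vanish w.p.1. Round-off does not affect the limit, since the $i$-th addition can be carried out with relative error $i^{-3}$.

The failure probabilities of the stages are summable. So w.p.1, the conclusion of Theorem 6 holds for the MDP $(P,\hat r_n,\gamma_n)$ in all but finitely many stages.

By the choice of $\gamma_n$, both $L^2\eta$ and $\Gamma/n$ tend to zero. A finite MDP has a smallest positive transition probability, so Lemma 15 eventually applies. It places the optimal values of every MDP in the relevant neighborhoods between $V^*_{\gamma_n}[r-x_n\bar r]$ and $V^*_{\gamma_n}[r+x_n\bar r]$, for some $x_n\to0$.

Optimal values are convex in the rewards. For $0\le x\le x_0$, this gives

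$$V^*_{\gamma_n}[r]-V^*_{\gamma_n}[r-x\bar r]\le V^*_{\gamma_n}[r+x\bar r]-V^*_{\gamma_n}[r]\le\frac x{x_0}\big(V^*_{\gamma_n}[r+x_0\bar r]-V^*_{\gamma_n}[r]\big).$$

By Condition 4, the right side is $O(x)$ uniformly in $n$. If $\gamma<1$, any $x_0$ will do.

If $\gamma=1$, the values $V^*_{\gamma_n}[r]$ converge. Indeed, a single policy is optimal for all discount factors near 1 (Blackwell optimality; see Puterman, 1994), and its value is a bounded rational function of the discount factor.

The rewards and transition probabilities in the neighborhoods converge to $r$ and $P$. By the Bellman equations, their optimal Q-values therefore converge uniformly to $Q^*$. Hence the error bound of Theorem 6 tends to zero, and the outputs converge to $Q^*$. ■

Finally, we check the three classical settings. For rewards of one sign, $\bar r=|r|$, and Condition 4 holds with $x_0=1/2$. Monotone convergence, applied to an arbitrary policy and to a Blackwell-optimal one, identifies the limit with the optimal total reward.

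In a stochastic shortest path problem, some policy terminates w.p.1, and every stationary policy that does not has total reward $-\infty$ from some state. Every nonterminal recurrent class of a deterministic policy then has negative average reward. Otherwise, following that policy inside the class and a terminating policy outside it would contradict the assumption.

There are finitely many such classes, so their average rewards remain negative under $r+x_0\bar r$ for small $x_0$. The discounted values are thus bounded above, and the terminating policy bounds them below. Their limit solves the undiscounted Bellman equations, whose unique solution is the optimal total reward (Bertsekas and Tsitsiklis, 1991).
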